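# The Trace Method without free probability: A proof by convexity and determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Zscheischler, Janzing and Zhang showed that the direction of a noiseless linear relation between high-dimensional variables can be identified from fewer samples than dimensions. Their trace statistic tends to zero in the causal direction and stays negative in the opposite one. We give short elementary proofs of both statements, with almost sure convergence. The first follows from Jensen's inequality and a Gaussian integral, the second from Markov's inequality applied to a single determinant. The result on confounding follows as well. The original theorems leave out some assumptions that their proofs use. We state these, in weakened form, and show by examples why they are needed.

## 1 Motivation

Suppose that $X$ causes $Y=AX$, where both variables have dimension $n$. Janzing et al. (2010) observed that a generically oriented covariance matrix $\Sigma_X$ satisfies $\tau_n(A^TA\Sigma_X)\approx\tau_n(A^TA)\tau_n(\Sigma_X)$, with $\tau_n=\operatorname{tr}/n$, and that the backward model violates this condition. Zscheischler et al. (2011), henceforth ZJZ, carried the asymmetry over to samples of size $\lceil cn\rceil$ for any $c>0$. Their Theorems 1 and 2 are the subject of this paper.

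The proof of ZJZ rests on the almost sure asymptotic freeness of randomly rotated matrices. For the forward direction one can use concentration of measure instead. Janzing et al. (2010) split the trace into quadratic forms and apply Lévy's lemma to each. Jambulapati et al. (2023) point out that this requires a union bound, and obtain a sharper estimate from concentration on $SO(n)$. The backward direction is harder when $c<1$, since one must show that $A^TA$ remains anisotropic on the random subspace spanned by the sample. The only earlier proof we know is that of ZJZ, which computes a mixed fourth moment of free variables.

We simplify the argument in two respects. First, we keep the splitting of Janzing et al. but apply Jensen's inequality to it, which removes both the concentration theorem and the union bound. Second, and this is the main point, we measure anisotropy on the sample subspace by a determinant. Its expectation is determined by symmetry and is exponentially small. Hence no concentration estimate or limiting spectral law is needed for the restricted matrix.

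The tools are classical, and we prove what we use. The comparison of the sphere with a Gaussian vector is folklore, and the Gaussian tail computation is as in Laurent and Massart (2000). Expected determinants of randomly rotated matrices are central to Marcus et al. (2022). Our bound on symmetric means goes back to Halász and Székely (1976); see Theorem 3.7 of Bochi et al. (2021). A comparison of trace and determinant already serves as a measure of anisotropy in Janzing et al. (2010).

**Notation.** We write $\|\cdot\|$ for the operator norm. A random matrix $H$ is *rotation invariant* if $UHU^T$ has the law of $H$ for every $U\in O(n)$.

**Definition 1 (trace ratio, effective rank, spread)**
For non-zero positive semidefinite $n\times n$ matrices $B$ and $H$, let

$$T(B,H)=\frac{\tau_n(BH)}{\tau_n(B)\tau_n(H)},\qquad \rho(B)=\frac{\operatorname{tr}B}{\|B\|},\qquad d(B)=\frac1n\sum_{i=1}^n\min\Big\{\Big(\frac{\lambda_i(B)}{\tau_n(B)}-1\Big)^2,1\Big\}.$$

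The formula $x-\log(1+x)=\int_0^x\frac{s}{1+s}\,ds$ gives the two scalar estimates we need:

$$x-\log(1+x)\le x^2\qquad(x\ge-\tfrac12),\tag{1}$$

$$1+x\le\exp\big(x-\tfrac14\min\{x^2,1\}\big)\qquad(x\ge-1).\tag{2}$$

## 2 Theory

We suppress the index $n$ on matrices. Limits are almost sure as $n\to\infty$, and nothing is assumed about the dependence between different $n$.

### 2.1 X causing Y

Let $Y=AX$. From the empirical covariance matrices of $k$ observations, form the regression matrices $\hat A=\hat\Sigma_{YX}\hat\Sigma_X^+$ and $\tilde A=\hat\Sigma_{XY}\hat\Sigma_Y^+$, where $^+$ denotes the pseudoinverse.

**Definition 2 (the statistic of ZJZ)**
With $r=\operatorname{rank}\hat\Sigma_X$, let

$$\hat\Delta_{X\to Y}=\log\frac{\tau_n(\hat A\hat\Sigma_X\hat A^T)}{\frac nr\,\tau_n(\hat A^T\hat A)\,\tau_n(\hat\Sigma_X)}.$$

Exchanging $X$ and $Y$ defines $\hat\Delta_{Y\to X}$.

Put $M=A^TA$ and $S=\hat\Sigma_X$. Both must be non-zero for the statistic to be defined. Write $S=V\Lambda V^T$, where $V$ has $r$ orthonormal columns and $\Lambda$ is positive and diagonal, and set

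$$P=VV^T,\qquad C=V^TMV.$$

The matrix $M$ may be deterministic, as in ZJZ, or random. We assume:

* **(A1)** Given $M$, the matrix $S$ is rotation invariant.
* **(A2)** $\max\{\rho(M),\rho(S)\}/\log n\to\infty$.

The original proof uses at least this much. It begins by asserting (A1), which holds, for instance, when $X$ is Gaussian and $\Sigma_X$ is rotation invariant. It also takes the moments $\tau_n(M^l)$ to converge and divides by $\lim\tau_n(M)$. In that situation $\rho(M)\ge\sqrt n\,\tau_n(M)/\tau_n(M^2)^{1/2}$ is of order at least $\sqrt n$, so (A2) holds. Weak convergence of the spectral measures alone is not enough (Section 3).

**Theorem 1 (forward direction)**
*Under (A1) and (A2), $\hat\Delta_{X\to Y}\to0$. This holds for any sample sizes, in particular for $k=\lceil cn\rceil$.*

The proof consists of two applications of the following lemma.

**Lemma 1 (traces factorize)**
*Let $B$ and $H$ be sequences of non-zero positive semidefinite random matrices, with $H$ rotation invariant given $B$. If $\kappa=\max\{\rho(B),\rho(H)\}$ satisfies $\kappa/\log n\to\infty$, then $T(B,H)\to1$.*

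**Proof of Lemma 1:** Replace $H$ by $UHU^T$, with $U$ independent and uniform on $O(n)$. This changes neither $\kappa$ nor the law of the pair. Condition on $B$ and $H$, and write $T=T(B,UHU^T)$. Since also $T=T(H,U^TBU)$, we may assume $\kappa=\rho(B)$. Scale both matrices to have trace one. The eigenvalues $b_i$ of $B$ are then at most $1/\kappa$, and diagonalizing $H$ gives

$$T=\sum_j h_j\,n\,u_j^TBu_j,\qquad h_j\ge0,\quad\sum_jh_j=1,$$

where each $u_j$ is uniform on the unit sphere.

Let $g$ be a standard Gaussian vector and $u=g/|g|$. Since $|g|$ is independent of $u$, we have $n\,u^TBu=\mathbb E[g^TBg\mid u]$. For $|t|\le\kappa/4$, two applications of Jensen's inequality, followed by (1) with $x=-2tb_i$, give

$$\mathbb E e^{t(T-1)}\le\mathbb E e^{t(n u^TBu-1)}\le\mathbb E e^{t(g^TBg-1)}=\prod_i\frac{e^{-tb_i}}{\sqrt{1-2tb_i}}\le e^{2t^2\sum_ib_i^2}\le e^{2t^2/\kappa}.$$

For $0<\varepsilon\le1$, Markov's inequality with $t=\pm\varepsilon\kappa/4$ yields

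$$\Pr(|T-1|\ge\varepsilon)\le2e^{-\varepsilon^2\kappa/8}.$$

Unconditionally, the event $\{|T-1|\ge\varepsilon,\ \kappa\ge16\varepsilon^{-2}\log n\}$ therefore has probability at most $2n^{-2}$. The Borel–Cantelli lemma finishes the proof. □

**Proof of Theorem 1:** We have $\hat A=ASS^+=AP$, $PSP=S$ and $\operatorname{tr}P=r$. Hence

$$\hat\Delta_{X\to Y}=\log T(M,S)-\log T(M,P).\tag{3}$$

The projection $P=SS^+$ inherits rotation invariance from $S$, and $\rho(P)=r\ge\rho(S)$. By Lemma 1 both terms tend to zero. □

Since $T(M,P)=\tau_r(C)/\tau_n(M)$, the eigenvalues of $C$ have asymptotically the same arithmetic mean as those of $M$. The next lemma will show that their geometric mean is smaller.

**Lemma 2 (expected determinant)**
*Fix $r$ and a positive semidefinite $M$ with $\tau_n(M)=1$. If the rank $r$ projection $P=VV^T$ is rotation invariant, then*

$$\mathbb E\det(V^TMV)\le(n+1)\exp\Big(-\frac{r^2}{4n}\,d(M)\Big).$$

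**Proof:** We may take $M=\operatorname{diag}(z_1,\dots,z_n)$. Write $z_J=\prod_{i\in J}z_i$, and let $V_J$ consist of the rows of $V$ indexed by $J$. The Cauchy–Binet formula gives

$$\det(V^TMV)=\sum_{|J|=r}z_J\,(\det V_J)^2.$$

The weights $(\det V_J)^2$ sum to $\det(V^TV)=1$. They are the principal $r\times r$ minors of $P$, so by invariance under permutations each has expectation $1/\binom nr$.

Put $\gamma=r/n$. The most likely of the $n+1$ values of a binomial variable with parameters $n,\gamma$ is $r$, so $1/\binom nr\le(n+1)\gamma^r(1-\gamma)^{n-r}$. Adding the non-negative terms with $|J|\ne r$, we get

$$\mathbb E\det(V^TMV)\le(n+1)\sum_{J\subseteq\{1,\dots,n\}}\gamma^{|J|}(1-\gamma)^{n-|J|}z_J=(n+1)\prod_{i=1}^n\big(1+\gamma(z_i-1)\big).$$

By (2), together with $\sum_i(z_i-1)=0$ and $\gamma\le1$, the product is at most $\exp(-\gamma^2n\,d(M)/4)$. □

For the backward direction we add an assumption on ranks.

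* **(A3)** $\operatorname{rank}A\ge r$ and $\liminf r/n>0$.

This holds if $A$ is invertible, $X$ has a density and $k=\lceil cn\rceil$. ZJZ use the first part when they invert $r$ non-zero eigenvalues of $\hat A^T\hat A$, and they note the need for the second after their proof.

**Theorem 2 (backward direction)**
*Assume (A1)–(A3). Suppose that the spectral measure of $M$, or that of its non-zero eigenvalues, converges weakly to the law of a non-constant variable $Z$. Then*

$$\limsup\hat\Delta_{Y\to X}\le-\frac14\liminf\frac rn\,d(M)<0.\tag{4}$$

*Moreover, if $\hat Z_n$ is distributed according to the spectral measure of the non-zero eigenvalues of $\hat A^T\hat A$, then*

$$\hat\Delta_{Y\to X}=-\log\big(\mathbb E\hat Z_n\,\mathbb E\hat Z_n^{-1}\big)+o(1),\tag{5}$$

*where the means are taken with respect to that measure. In particular, if these means converge to $\mathbb E\hat Z$ and $\mathbb E\hat Z^{-1}$, as in ZJZ, then $\lim\hat\Delta_{Y\to X}=-\log(\mathbb E\hat Z\,\mathbb E\hat Z^{-1})<0$.*

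**Proof:** Both (4) and (5) are invariant under scaling of $A$, so let $\tau_n(M)=1$. Given $M$ and $r$, the range of $V$ is a uniformly distributed $r$-dimensional subspace. It almost surely meets $\ker A$, of dimension at most $n-r$, only in $0$. Thus $F=AV$ has full column rank, and $F^TF=C$.

From $\hat\Sigma_Y=F\Lambda F^T$ we get $\operatorname{rank}\hat\Sigma_Y=r$ and $\hat\Sigma_Y^+=(F^+)^T\Lambda^{-1}F^+$. Since $\hat\Sigma_{XY}=V\Lambda F^T$, it follows that

$$\tilde A=VF^+,\qquad\tilde A\hat\Sigma_Y\tilde A^T=S,\qquad\tilde A\tilde A^T=VC^{-1}V^T.\tag{6}$$

Insert this in Definition 2, and apply the inequality of arithmetic and geometric means to the eigenvalues of $C^{-1}$:

$$\hat\Delta_{Y\to X}=-\log T(M,S)-\log\tau_r(C^{-1})\le-\log T(M,S)+\frac1r\log\det C.\tag{7}$$

Lemma 1 gives $T(M,S)\to1$. By Lemma 2 and Markov's inequality, applied conditionally on $M$ and $r$, the bound

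$$\frac1r\log\det C\le\frac{\log\big(n^2(n+1)\big)}{r}-\frac r{4n}\,d(M)$$

fails with probability at most $n^{-2}$. The Borel–Cantelli lemma and (A3) give the first inequality in (4).

For the second, choose $0<\alpha<\beta$ with $\Pr(Z<\alpha)>0$ and $\Pr(Z>\beta)>0$. By weak convergence and (A3), there is $\eta>0$ such that eventually the unscaled $M$ has at least $\eta n$ eigenvalues below $\alpha$ and at least $\eta n$ above $\beta$. Consider the first group if $\tau_n(M)\ge(\alpha+\beta)/2$, and the second otherwise. Its members satisfy $|\lambda_i/\tau_n(M)-1|\ge\frac{\beta-\alpha}{\beta+\alpha}$, so $d(M)\ge\eta\big(\frac{\beta-\alpha}{\beta+\alpha}\big)^2$.

Finally, $\hat A^T\hat A=VCV^T$. In our normalization this gives $\mathbb E\hat Z_n^{-1}=\tau_r(C^{-1})$ and $\mathbb E\hat Z_n=T(M,P)\to1$. So (5) follows from the equality in (7). □

### 2.2 Detecting confounders

Let $X=AW$ and $Y=BW$ for a hidden variable $W$, with $A$ deterministic. Put $M=A^TA$, $N=B^TB$ and $S=\hat\Sigma_W$.

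**Theorem 3 (common cause)**
*Suppose that the law of $(S,N)$ is invariant under separate rotations of the two matrices. Let $M$ and $N$ each have effective rank $\rho$ with $\rho/\log n\to\infty$, and a spectral measure converging weakly to a law that is not a point mass. If (A3) holds for both $A$ and $B$, then $\limsup\hat\Delta_{X\to Y}<0$ and $\limsup\hat\Delta_{Y\to X}<0$.*

**Proof:** Replace $(W,A,B)$ by $(UW,AU^T,BU^T)$ for an independent uniform rotation $U$. The observations do not change. If $U_1,U_2$ are further independent uniform rotations, then $U,UU_1,UU_2$ are independent and uniform. Hence the law of $(M,N,S)$ is now invariant under three separate rotations. The setting is thus symmetric in $X$ and $Y$, and it suffices to treat $\hat\Delta_{X\to Y}$.

Let $\tilde A$ be the regression matrix of $W$ on $X$. That of $Y$ on $X$ is $B\tilde A$, so (6) gives

$$\hat\Delta_{X\to Y}=\hat\Delta_{X\to W}+\log T(S,N)-\log T(VC^{-1}V^T,N).$$

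Given $(M,S)$, the matrix $N$ is rotation invariant. The last two terms therefore tend to zero by Lemma 1, and Theorem 2 applies to the first. □

## 3 Assumptions and examples

The proofs above do not depend on this section. It compares our assumptions with the printed statements of ZJZ, which ask only for a rotation invariant $\Sigma_X$ and convergence of spectral laws. We use one standard fact: for $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie in $[\sqrt p-\sqrt q-t,\ \sqrt p+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

### 3.1 Forward direction

**Invariance of $\Sigma_X$ cannot replace (A1).** Let $n$ be even, $k=2n$ and $M=\operatorname{diag}(I_{n/2},2I_{n/2})$. Put $X=(g,(g'+h)/\sqrt2)$ with independent $g,g',h\in\mathbb R^{n/2}$. Here $g,g'$ are standard Gaussian. The coordinates of $h$ are independent, equal to $\pm n^2$ with probability $n^{-4}/2$ each, and zero otherwise. Then $\Sigma_X=I$ is rotation invariant. But with probability at least $1-n^{-2}$, $h$ vanishes in the whole sample. So $\tau_n(S)\to3/4$ and $\tau_n(MS)\to1$. As $P=I$, (3) gives $\hat\Delta_{X\to Y}\to\log(8/9)$.

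**Weak convergence cannot replace (A2).** Take Gaussian data with $k=2n$, $M=I+\ell ee^T$ and $\Sigma_X=I+\ell vv^T$, where $e$ is a fixed and $v$ a uniform unit vector. Both spectral measures converge weakly to $\delta_1$, however $\ell$ depends on $n$. For fixed $n$ and $\ell\to\infty$, $T(M,S)$ tends to $n(e^Tv)^2$ in probability. If $\ell$ grows fast enough with $n$, then $\exp\hat\Delta_{X\to Y}$ converges in distribution to $\chi_1^2$ rather than to $1$.

### 3.2 Backward direction

**The condition on $\operatorname{rank}A$ cannot be dropped.** Let $20$ divide $n$, and let $M$ have rank $m=n/10$, with its non-zero eigenvalues split equally between $1$ and $2$. Take $k=9n$ Gaussian observations with $\Sigma_X=I+n^2vv^T$, where $v$ is uniform. Then (A1) and (A2) hold.

We can write $(k-1)S=DD^T$ with $D=vs^T+G$, where $G$ is a standard Gaussian $n\times(k-1)$ matrix and $s\sim\mathcal N(0,n^2I)$. With $E=AD$ and the Frobenius norm,

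$$\exp\hat\Delta_{Y\to X}=\frac{m}{\|DE^+\|_F^2}\cdot\frac{\|DE^+E\|_F^2}{\|E\|_F^2}.$$

We have $\|G\|_F=o(|s|)$ and $|Av|^2\to3/20$. The row space of $E$ contains $E^TAv=|Av|^2s+o(|s|)$, so the second factor tends to $20/3$.

Given $v$, the columns of $E$ are independent Gaussian vectors with covariance at least $I$ on the range of $A$. The singular value bound therefore gives $\limsup\|GE^+\|\le4/(3-\sqrt{0.1})<2$. The identity $Avs^TE^+=EE^+-AGE^+$ then shows that $|s^TE^+|=O(1)$. Hence $\|DE^+\|_F\le2\sqrt m+O(1)$, and $\liminf\hat\Delta_{Y\to X}\ge\log(5/3)>0$.

**Existence of the limit.** ZJZ pass from convergence in distribution of $\hat Z_n$ and $\hat Z_n^{-1}$ to convergence of their means. This agrees with the usage in free probability, where convergence in distribution means convergence of moments. Under weak convergence alone, (4) still holds but a limit need not exist. Take $r=n$, and let the eigenvalues of $M$ be split as equally as possible between $1$ and $2$. For even $n$, replace one of them by $1/n$. By (5), $\hat\Delta_{Y\to X}$ has the two limit points $-\log(9/8)$ and $-\log(21/8)$.

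## 4 Discussion

Equations (3) and (7) show that both statistics compare the same quantity, $\operatorname{tr}\hat\Sigma_Y/\operatorname{tr}\hat\Sigma_X$, with a mean of the eigenvalues of $C$. The forward statistic uses the arithmetic mean and the backward statistic uses the harmonic mean. The geometric mean lies between them, and a single expectation shows that it stays away from the arithmetic mean. This is why the explicit bound (4) needs no moments of $Z$ and no limit law for $\hat Z_n$ or $\hat Z_n^{-1}$.

The simplicity has a price in the rates: for well-conditioned matrices, the tail bound of Jambulapati et al. (2023) is stronger than the one in the proof of Lemma 1. Like the theorems of ZJZ, ours concern only the noiseless model.

## References

J. Bochi, G. Iommi and M. Ponce (2021). The Halász–Székely barycenter. arXiv:2103.05182.

G. Halász and G. J. Székely (1976). On the elementary symmetric polynomials of independent random variables. *Acta Math. Acad. Sci. Hungar.* 28.

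A. Jambulapati, H. Hasson, Y. Park and Y. Wang (2023). Testing causality for high dimensional data. arXiv:2303.07774.

D. Janzing, P. O. Hoyer and B. Schölkopf (2010). Telling cause from effect based on high-dimensional observations. *ICML*. arXiv:0909.4386.

B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

A. W. Marcus, D. A. Spielman and N. Srivastava (2022). Finite free convolutions of polynomials. *Probab. Theory Related Fields* 182. arXiv:1504.00350.

R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, Cambridge University Press. arXiv:1011.3027.

J. Zscheischler, D. Janzing and K. Zhang (2011). Testing whether linear equations are causal: A free probability theory approach. *UAI*. arXiv:1202.3779.
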